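# A Griffiths Inequality for Teams: Entropy and Sampling Bounds for Ising Fields with Couplings of Either Sign

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Consider two Ising fields without self-potentials on a finite graph. One has couplings $\theta_{ij}\ge 0$. The other has couplings $\eta_{ij}$ of either sign, with $|\eta_{ij}|\le\theta_{ij}$. Several observers each see a subfield and choose an action, and they share a payoff that is supermodular in the image and the actions. We prove that their optimal expected payoff under $\eta$ never exceeds that under $\theta$. With one observer, it follows that $\theta$ minimizes every marginal and conditional subfield entropy over all such $\eta$, frustrated ones included. With many observers, we obtain Griffiths inequalities for stationary block Gibbs samplers. For a weighted magnetization with nonnegative weights, $\theta$ maximizes the asymptotic variance, the Laplace transform of the autocovariance at every nonnegative argument, and the limiting cumulant generating function. The proof sorts a decision rule over random clusters by means of a two-player game. The sorted rule depends on unobserved sites, but only in a direction that cannot help. In contrast, we show on five nodes that strengthening a ferromagnetic coupling can increase the Hamming rate-distortion function.**

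## I. Introduction

An Ising field on a finite graph $G=(V,E)$ is a Markov random field (MRF) $X$ on $\mathcal X=\{-1,1\}^V$ with distribution

$$p(x;\theta)=\exp\Big\{\sum_{\{i,j\}\in E}\theta_{ij}x_ix_j-\Phi(\theta)\Big\},$$

where $\Phi$ is the log-partition function. It is *ferromagnetic* if all $\theta_{ij}\ge0$. For positively correlated MRFs, which include ferromagnets, Reyes and Neuhoff [1] showed that the entropy of the whole field decreases in $\theta$. They also bounded the entropy of a subfield $X_U$ by that of the *reduced MRF* on the subgraph induced by $U$.

Behind these results is the intuition that weaker constraints make a field harder to predict from its parts. Applications need this intuition in several forms. In cutset coding, the subfield $X_U$ is sent first and the rest of the image is interpolated [2] or conditionally encoded [3], so estimation errors and conditional entropies matter. The Gibbs sampler [4] repeatedly redraws one part of the image given the rest, so many overlapping subfields matter at once. Moreover, the couplings of a model need not all be positive.

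In this paper we prove one inequality that covers these situations. It concerns a team of observers, each seeing a subfield, who share a supermodular payoff. Such a payoff rewards agreement among the actions and the site values. We show that the team cannot gain if the couplings of a ferromagnet are weakened, deleted or reversed in sign. The inequality holds on every finite graph and at every temperature.

The classical inequalities of Griffiths and Ginibre [5], [6] make such a comparison for the mean of a fixed product of spins; see also [7] for reversed couplings. They do not extend to fixed decision rules. For example, suppose the only edges are $\{v,3\}$ and $\{1,2\}$. Then the correlation of $X_v$ with the majority of $X_1,X_2,X_3$ is $\frac12\tanh\theta_{v3}\,(1-\tanh\theta_{12})$, which decreases in $\theta_{12}$. Our proof therefore builds a new rule for the stronger field.

The closest earlier results that we know are as follows. On a tree, weakening a coupling amounts to adding independent noise, which makes information comparisons accessible; see [8], [9]. On general graphs, Ding, Song and Sun [10] proved that boundary influence is largest at zero external field. For the single-site Gibbs sampler of a ferromagnet, Peres conjectured that the relaxation time increases in each coupling. Nacu [11] proved this for cycles, and Kargin [12] treated uniform couplings on the complete graph. Shirai [13] showed that the mean of a spin at a fixed time, started from the all-plus image, need not be monotone. Our dynamic inequalities hold on all finite graphs, for all block samplers and for both signs. They concern autocovariances and time averages, and do not settle the conjecture on relaxation times.

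The proof uses several known tools. We couple the two fields using Ginibre's duplicate variables [6] and Edwards–Sokal clusters [14]; related two-copy clusters appear in [15], [16]. We sort one coordinate at a time, as in classical rearrangement and shifting arguments [17], [18]. We also use person-by-person optimality for concave teams [19] and monotone best responses [20]. The new step is to show that sorting in a suitable order produces *adverse* rules, which decrease in every unobserved site, and that adverse rules cannot beat legitimate ones.

Section II collects definitions and known facts, and Section III states the results. Section IV treats adverse rules. Section V proves the main theorem, and Section VI derives the entropy and sampling bounds. Section VII gives the rate-distortion example.

## II. Background

Vectors are ordered coordinatewise, with maximum $\vee$ and minimum $\wedge$. The product of two images is taken coordinatewise. "Increasing" and "decreasing" are meant in the weak sense, and logarithms are natural. We write $|\eta|\preceq\theta$ if $|\eta_{ij}|\le\theta_{ij}$ on every edge. This forces $\theta\succeq0$.

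A real function $u$ on a product of subsets of $\mathbb R$ is *supermodular* if

$$u(a\vee b)+u(a\wedge b)\ge u(a)+u(b)\quad\text{for all }a,b.$$

Functions of one coordinate are supermodular. So is the product of increasing functions of two different coordinates, and so are sums of supermodular functions. In particular, $-(a_1-a_2)^2$ is supermodular. If a supermodular function is differentiable in one coordinate, that partial derivative is increasing in all the other coordinates.

We use two standard results.

*Proposition 2.1 (FKG [21]):* Let $X\sim p(\cdot;\theta)$ with $\theta\succeq0$, and let $B\subset V$.

(a) Given $X_B=y$, an increasing function and a decreasing function of $X_{V\setminus B}$ have nonpositive covariance.

(b) If $F$ is increasing on $\mathcal X$, then $\mathbb E_\theta[F(X)\mid X_B=y]$ is increasing in $y$.

*Proposition 2.2 (Lovász [22]):* If $w$ is supermodular on $\{0,1\}^n$, then

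$$\hat w(z)=\int_0^1 w(\mathbf 1\{z>t\})\,dt$$

is a continuous concave extension of $w$ to $[0,1]^n$. The indicator is taken coordinatewise.

## III. Setup and Statement of Main Results

A *team problem* has finitely many observers $k=1,\dots,r$. Observer $k$ sees the subfield on a set $B_k\subset V$ and chooses an action in a nonempty set $I_k\subset\mathbb R$. The sets $B_k$ may overlap. The team receives a payoff

$$u:\mathcal X\times I_1\times\cdots\times I_r\to\mathbb R .$$

A *rule* is a vector $d=(d_1,\dots,d_r)$ of functions $d_k:\mathcal X\to I_k$ such that $d_k(x)$ depends only on $x_{B_k}$. The *value* of the problem, possibly $+\infty$, is

$$\mathcal V(\theta)=\sup_{\text{rules }d}\ \mathbb E_\theta\big[u(X,d(X))\big].$$

Our main result is the following.

*Theorem 3.1:* Let $u$ be supermodular, jointly in the image and the actions. If $|\eta|\preceq\theta$, then

$$\mathcal V(\eta)\le\mathcal V(\theta).$$

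The first application has one observer. Let $e(A|B;\theta)$ be the least expected number of site errors in estimating $X_A$ from $X_B$. A field *with self-potentials* $h$ has the additional term $\sum_ih_ix_i$ in its exponent.

*Theorem 3.2:* Let $|\eta|\preceq\theta$.

(a) For all $A,B\subset V$,

$$H(X_A|X_B;\eta)\ge H(X_A|X_B;\theta),\qquad e(A|B;\eta)\ge e(A|B;\theta).$$

This remains true if the $\eta$ field has self-potentials $g$ and the $\theta$ field has self-potentials $h$, provided $|g_i|\le h_i$ for all $i$.

(b) Without self-potentials, for every node $v$ and set $B$, the channel from $X_v$ to $X_B$ under $\eta$ is a degraded version of that under $\theta$. That is, there is a stochastic matrix $W$ such that

$$p(x_B|x_v;\eta)=\sum_{y_B}p(y_B|x_v;\theta)\,W(y_B,x_B).$$

For $\eta=(\theta_U,0)$, $A=U$ and $B=\emptyset$, part (a) is the Ising case of the bound in [1] by the reduced MRF with parameter $\theta_U$. For $\theta=|\eta|$, it says that frustration never lowers a marginal or conditional entropy.

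The second application needs many observers. Fix blocks $S_1,\dots,S_r$ with union $V$, and rates $\rho_k>0$. The *block Gibbs sampler* redraws $X_{S_k}$ from its conditional distribution given $X_{V\setminus S_k}$, at the times of a Poisson process of rate $\rho_k$. Singleton blocks give heat-bath Glauber dynamics.

Let $X(t)$ be the stationary sampler. For $c\in\mathbb R^V$ put $M_c(x)=\sum_ic_ix_i$, and define

$$C(t;\theta,c)=\mathbb E_\theta\big[M_c(X(0))\,M_c(X(t))\big],$$

$$\Lambda(\theta,c)=\lim_{T\to\infty}\frac1T\log\mathbb E_\theta\exp\Big\{\int_0^TM_c(X(t))\,dt\Big\}.$$

*Theorem 3.3:* Let $|\eta|\preceq\theta$, with no self-potentials, and use the same blocks and rates for both fields. Write $|c|=(|c_i|)$. Then for every $c\in\mathbb R^V$ and every $\kappa\ge0$,

$$\int_0^\infty e^{-\kappa t}C(t;\eta,c)\,dt\ \le\ \int_0^\infty e^{-\kappa t}C(t;\theta,|c|)\,dt,\tag{1}$$

and

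$$\Lambda(\eta,c)\le\Lambda(\theta,|c|).\tag{2}$$

At $\kappa=0$, each integral in (1) is half the asymptotic variance of the corresponding time average. The Legendre transform of $s\mapsto\Lambda(\theta,sc)$ is the large deviation rate function of that average. In both senses, a spin average in a spin glass converges at least as fast as in the ferromagnet with the same coupling strengths.

## IV. Adverse Rules

Call a vector $D=(D_1,\dots,D_r)$ of functions $D_k:\mathcal X\to I_k$ *adverse* if $D_k(x)$ is decreasing in $x_i$ for every $i\notin B_k$. Its dependence on $x_{B_k}$ is unrestricted. Every rule is adverse, but an adverse vector may use sites that its observers cannot see. In a ferromagnet this freedom is worthless.

*Theorem 4.1:* If $\theta\succeq0$, $u$ is supermodular and $D$ is adverse, then

$$\mathbb E_\theta[u(X,D(X))]\le\mathcal V(\theta).$$

*Proof:* We treat three cases of increasing generality. Expectations over $X$ are under $\theta$.

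*Step 1.* Suppose that every $I_k=[0,1]$, and that $u(x,\cdot)$ is continuously differentiable and strictly concave. The rules whose components are all increasing form a nonempty compact set. Let $d$ maximize the expected payoff over this set.

Fix $k$, and write $d_{-k}$ for the other components. For a configuration $y$ on $B_k$, put

$$F_y(a)=\mathbb E\big[u(X,a,d_{-k}(X))\mid X_{B_k}=y\big],$$

where $a$ occupies the $k$th action coordinate. This strictly concave function has a unique maximizer $b(y)\in[0,1]$.

Since $u$ is supermodular and $d_{-k}$ is increasing, $\partial_ku(x,a,d_{-k}(x))$ is increasing in $x$. By Proposition 2.1(b), $F_y'(a)$ is increasing in $y$, and therefore so is $b(y)$. Replacing $d_k$ by $b$ keeps the rule in our compact set, so the maximality of $d$ gives $d_k=b$.

Set $\gamma_k(x)=\partial_ku(x,d(x))$. The first-order condition at $b(y)$ is

$$\mathbb E[\gamma_k\mid X_{B_k}=y]\,\big(a-d_k(y)\big)\le0\quad\text{for all }a\in[0,1].\tag{3}$$

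Given $X_{B_k}=y$, the action $d_k$ is constant. Hence $\gamma_k$ is increasing in the remaining sites, while $D_k-d_k$ is decreasing in them. Proposition 2.1(a) and (3) give

$$\mathbb E[\gamma_k(D_k-d_k)\mid y]\le\mathbb E[\gamma_k\mid y]\,\big(\mathbb E[D_k\mid y]-d_k(y)\big)\le0 .$$

By concavity,

$$\mathbb E\,u(X,D)\le\mathbb E\,u(X,d)+\sum_k\mathbb E[\gamma_k(D_k-d_k)]\le\mathcal V(\theta).$$

*Step 2.* Suppose that every $I_k=[0,1]$, and that $u(x,\cdot)$ is continuous and concave. Let $\xi$ have a smooth density with compact support in $(0,1)^r$. For $0<\delta<1$, put

$$u_\delta(x,a)=\mathbb E_\xi\,u\big(x,(1-\delta)a+\delta\xi\big)-\delta\|a\|^2 .$$

This payoff is supermodular, and it is smooth and strictly concave in $a$. It converges uniformly to $u$ as $\delta\to0$. The claim follows from Step 1.

*Step 3.* Let $u$ be any supermodular payoff. Shrinking $I_k$ to the finite range of $D_k$ can only lower the value. After an increasing relabeling, we may therefore assume $I_k=\{0,\dots,m_k\}$.

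We pass to binary actions by a device from submodular optimization [23]. Replace observer $k$ by $m_k$ observers who all see $B_k$ and choose actions $z_{k1},\dots,z_{km_k}\in\{0,1\}$. Let $a_k(z)$ be the largest $j$ with $z_{kj}=1$, or $0$ if there is none. Choose $\lambda\ge0$ so large that $u(x,a)-\lambda\sum_ka_k$ is decreasing in $a$, and define

$$w(x,z)=u(x,a(z))-\lambda\sum_ka_k(z)+\lambda\sum_{k,j}z_{kj}.$$

We have $a(z\vee z')=a(z)\vee a(z')$ and $a(z\wedge z')\le a(z)\wedge a(z')$. By the choice of $\lambda$, it follows that $w$ is supermodular. Also

$$w(x,z)\le u(x,a(z)),\tag{4}$$

with equality if $z_{kj}=\mathbf 1\{j\le a_k(z)\}$ for all $k,j$.

Let $\hat w(x,\cdot)$ be the extension of $w(x,\cdot)$ in Proposition 2.2. It is continuous and concave. Thresholding commutes with $\vee$ and $\wedge$, so $\hat w$ is jointly supermodular. The functions $Z_{kj}=\mathbf 1\{D_k\ge j\}$ form an adverse vector. Step 2 therefore gives

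$$\mathbb E\,u(X,D)=\mathbb E\,\hat w(X,Z)\le\sup_z\mathbb E\,\hat w(X,z(X)),$$

where $z$ ranges over $[0,1]$-valued rules for the enlarged team. For each such $z$ and each $t$, the vector $a(\mathbf 1\{z(\cdot)>t\})$ is a rule for the original team. By (4),

$$\mathbb E\,\hat w(X,z(X))\le\int_0^1\mathbb E\,u\big(X,a(\mathbf 1\{z(X)>t\})\big)\,dt\le\mathcal V(\theta).\qquad\blacksquare$$

## V. Sorting over Clusters: proof of Theorem 3.1

Fix $|\eta|\preceq\theta$. We first couple the two fields so that random clusters can be flipped in both at once. We then sort a rule over these flips, which can only raise its payoff. Finally, we show that the sorted rule is adverse.

Let $X\sim p(\cdot;\eta)$. Given $X$, form a random set $\Gamma\subset E$ by including each edge $\{i,j\}$ independently with probability

$$1-\exp\{-2(\theta_{ij}+\eta_{ij}X_iX_j)\}.$$

This is a probability because $|\eta_{ij}|\le\theta_{ij}$. Let $Y\sim p(\cdot;\theta)$ be independent of $(X,\Gamma)$, and put

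$$\tau=XY,\qquad\omega=\{\{i,j\}\in\Gamma: Y_i=Y_j\}.$$

*Lemma 5.1:* Given $(\tau,\omega)$, the image $Y$ is uniform over the images that are constant on each component of $(V,\omega)$.

*Proof:* Put $K_{ij}=\theta_{ij}+\eta_{ij}\tau_i\tau_j\ge0$. The probability of a pair $(\tau,y)$ is proportional to $\prod_{\{i,j\}\in E}e^{K_{ij}y_iy_j}$. If $y_i\ne y_j$, the edge $\{i,j\}$ is not in $\omega$. If $y_i=y_j$, then $x_ix_j=\tau_i\tau_j$, so the edge is in $\omega$ with probability $1-e^{-2K_{ij}}$. Thus the probability of $(\tau,y,\omega)$ is proportional to

$$\prod_{\{i,j\}\in\omega}\big(e^{K_{ij}}-e^{-K_{ij}}\big)\mathbf 1\{y_i=y_j\}\prod_{\{i,j\}\in E\setminus\omega}e^{-K_{ij}}.$$

This depends on $y$ only through the indicators. $\blacksquare$

Now fix a total order on $V$. Let $\mathcal P$ be a partition of $V$, with blocks $C_1,\dots,C_m$ listed in increasing order of their least elements. For $\epsilon\in\{-1,1\}^m$, let $x^\epsilon$ be the image obtained by multiplying $x$ by $\epsilon_l$ on each $C_l$.

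Let $y$ be an image that is constant on the blocks. We call its value on a block the *color* of that block. For $f:\mathcal X\to\mathbb R$, define

$$f^*(x,\mathcal P,y)=\operatorname*{opt}_{\epsilon_1}\ \operatorname*{opt}_{\epsilon_2}\cdots\operatorname*{opt}_{\epsilon_m}\ f(x^\epsilon),\tag{5}$$

where the $l$th operator is a maximum if $C_l$ has color $+1$ and a minimum if it has color $-1$. This is the value of a game. A maximizer owns the plus blocks, a minimizer owns the minus blocks, and the owner of each block in turn decides whether to flip it.

The function $f^*$ takes values in the range of $f$. A change of variables in (5) shows that

$$f^*(x^\epsilon,\mathcal P,y)=f^*(x,\mathcal P,y)\quad\text{for all }\epsilon.\tag{6}$$

For a coordinate function $f(x)=x_v$, only the owner of the block containing $v$ affects the outcome, so

$$f^*(x,\mathcal P,y)=y_v.\tag{7}$$

*Lemma 5.2:* Let $\mathbf f=(f_1,\dots,f_n)$ be a vector of functions on $\mathcal X$, and put $\mathbf f^*=(f_1^*,\dots,f_n^*)$. Let $u$ be supermodular on a product of sets containing their ranges. For every image $\tau$ and partition $\mathcal P$,

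$$\sum_yu\big(\mathbf f(\tau y)\big)\le\sum_yu\big(\mathbf f^*(\tau,\mathcal P,y)\big),$$

where the sums are over images constant on the blocks of $\mathcal P$.

*Proof:* Identify these images with points of the cube $\{-1,1\}^m$. For a vector-valued function $F$ on the cube, define $T_lF$ as follows. Whenever $s^+$ and $s^-$ differ only in coordinate $l$, with $s^\pm_l=\pm1$, set

$$T_lF(s^+)=F(s^+)\vee F(s^-),\qquad T_lF(s^-)=F(s^+)\wedge F(s^-).$$

Supermodularity, applied to each such pair, gives $\sum_su(T_lF(s))\ge\sum_su(F(s))$. For $F(y)=\mathbf f(\tau y)$, definition (5) says that $\mathbf f^*(\tau,\mathcal P,\cdot)=T_1T_2\cdots T_mF$. $\blacksquare$

For $\Gamma\subset E$ and any image $y$, let $\mathcal P_\Gamma(y)$ be the partition of $V$ into the components formed by the edges $\{i,j\}\in\Gamma$ with $y_i=y_j$. The next lemma is the reason for ordering blocks by their least elements.

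*Lemma 5.3:* Fix $x$ and $\Gamma$. If $f$ does not depend on site $i$, then $f^*(x,\mathcal P_\Gamma(y),y)$ is decreasing in $y_i$.

*Proof:* First consider merging two blocks $C_l$ and $C_n$ of the same color, where $l<n$. Their union takes the place of $C_l$ in the order. The effect on (5) is therefore to replace the $n$th operator by the substitution $\epsilon_n=\epsilon_l$. All the outer operators preserve inequalities. Hence merging plus blocks cannot increase $f^*$, and merging minus blocks cannot decrease it.

Let $y^+$ and $y^-$ differ only at $i$, with $y_i^\pm=\pm1$. Let $\Gamma'$ be $\Gamma$ without the edges at $i$, and put

$$\mathcal P_0=\mathcal P_{\Gamma'}(y^+)=\mathcal P_{\Gamma'}(y^-).$$

This partition has $\{i\}$ as a block. We obtain $\mathcal P_\Gamma(y^+)$ from it by merging $\{i\}$ with some plus blocks, and $\mathcal P_\Gamma(y^-)$ by merging $\{i\}$ with some minus blocks. Therefore

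$$\begin{aligned}
f^*(x,\mathcal P_\Gamma(y^+),y^+)&\le f^*(x,\mathcal P_0,y^+)\\
&=f^*(x,\mathcal P_0,y^-)\le f^*(x,\mathcal P_\Gamma(y^-),y^-).
\end{aligned}$$

The equality holds because flipping the block $\{i\}$ does not affect $f$, so its color is irrelevant. $\blacksquare$

To prove Theorem 3.1, let $d$ be any rule and define

$$D_k^{x,\Gamma}(y)=d_k^*(x,\mathcal P_\Gamma(y),y)\in I_k .$$

Condition on $(\tau,\omega)$. This fixes the partition $\mathcal P_\Gamma(Y)$, whose blocks are the components of $(V,\omega)$. By Lemma 5.1, $Y$ is uniform over its colorings, and $X=\tau Y$.

Apply Lemma 5.2 to $\mathbf f(x)=(x,d(x))$. By (7), the image coordinates of $\mathbf f^*$ equal $Y$. By (6), its action coordinates equal $D^{X,\Gamma}(Y)$. Averaging over $(\tau,\omega)$ gives

$$\mathbb E\,u(X,d(X))\le\mathbb E\,u\big(Y,D^{X,\Gamma}(Y)\big).\tag{8}$$

Now condition the right side of (8) on $(X,\Gamma)$ instead. By independence, $Y$ still has distribution $p(\cdot;\theta)$. By Lemma 5.3, the vector $D^{X,\Gamma}$ is adverse. Theorem 4.1 bounds each conditional expectation by $\mathcal V(\theta)$. Taking the supremum over $d$ proves Theorem 3.1. $\blacksquare$

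## VI. Entropy and Sampling Bounds: proof of Theorems 3.2 and 3.3

*Proof of Theorem 3.2:* Take one observer who sees $B$. For $v\notin B$,

$$-H(X_v|X_B)=\sup_{d}\mathbb E\big[X_v\,d(X_B)-\log(2\cosh d(X_B))\big],$$

where $d$ is real-valued. This holds because the true conditional distribution minimizes expected log loss. Similarly, $1-2e(\{v\}|B)$ is the value for the payoff $x_va$ with $a\in\{-1,1\}$. Both payoffs are supermodular, so Theorem 3.1 gives (a) for $A=\{v\}$. The case $v\in B$ is trivial. For general $A$, use the chain rule for entropy and add the errors site by site.

To include self-potentials, add a node $o$ joined to every $i$, with coupling $g_i$ in one field and $h_i$ in the other. Given $X_o=1$, the enlarged field is the field with self-potentials. Given $X_o=-1$, it is the negative of that field. It therefore suffices to apply the result just proved with $B\cup\{o\}$ in place of $B$.

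For (b), note that $X_v$ is uniform in both fields. Consider any decision problem about $X_v$ with finitely many actions. Each action has a payoff of the form $ax_v+b$. Among actions with the same slope $a$, keep one with the largest intercept $b(a)$. The payoff $ax_v+b(a)$ is supermodular, so its value under $\theta$ is at least its value under $\eta$.

Blackwell's theorem [24] states that if one finite channel does at least as well as another in every finite decision problem, for a fixed prior of full support, then the second is a degraded version of the first. This gives (b). $\blacksquare$

*Proof of Theorem 3.3:* Reverse the spins at the sites where $c_i<0$. This changes only the signs of some $\eta_{ij}$, and it carries the Gibbs sampler of the old field to that of the new one. We may thus assume $c\succeq0$. Write $M=M_c$.

For either field, let $\Pi_k$ be conditional expectation given $X_{V\setminus S_k}$. The sampler has generator $-L$, where $L=\sum_k\rho_k(I-\Pi_k)$. With the inner product $\langle f,g\rangle=\mathbb E[fg]$, the operator $L$ is self-adjoint and nonnegative, and its kernel is the constants. Since $\Pi_k$ is an orthogonal projection,

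$$\langle f,Lf\rangle=\sum_k\rho_k\min_{d_k}\mathbb E\big[(f(X)-d_k(X_{V\setminus S_k}))^2\big].\tag{9}$$

Form a team in which observer $0$ sees all of $V$, and observer $k\ge1$ sees $V\setminus S_k$. For $\kappa>0$, give it real actions and the supermodular payoff

$$u(x,a)=2M(x)a_0-\kappa a_0^2-\sum_{k=1}^r\rho_k(a_0-a_k)^2 .$$

By (9), its value is

$$\max_f\big\{2\langle M,f\rangle-\langle f,(\kappa+L)f\rangle\big\}=\langle M,(\kappa+L)^{-1}M\rangle=\int_0^\infty e^{-\kappa t}C(t)\,dt .$$

Theorem 3.1 gives (1) for $\kappa>0$. Since $M$ has mean zero, $C(t)$ decays exponentially, and we may let $\kappa\to0$.

For (2), the Feynman–Kac formula gives

$$\mathbb E\exp\Big\{\int_0^TM(X(t))\,dt\Big\}=\langle1,e^{T(M-L)}1\rangle,$$

where $M$ acts by multiplication. By the Perron–Frobenius theorem, $\Lambda$ is the largest eigenvalue of $M-L$, and it has a positive eigenfunction.

Use the same team, restrict observer $0$ to actions $a_0\ge0$, and take the payoff

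$$u(x,a)=\big(M(x)-\Lambda(\theta,c)\big)a_0^2-\sum_{k=1}^r\rho_k(a_0-a_k)^2 .$$

It is supermodular because $a_0^2$ is increasing on $[0,\infty)$. By (9),

$$\mathcal V(\theta)=\sup_{f\ge0}\big\langle f,(M-L-\Lambda(\theta,c))f\big\rangle=0 .$$

Hence $\mathcal V(\eta)\le0$. Under $\eta$, let observer $0$ play the positive eigenfunction $f$ for that field, and let observer $k$ play $\Pi_kf$. The expected payoff is $(\Lambda(\eta,c)-\Lambda(\theta,c))\,\mathbb E_\eta[f^2]$, which must therefore be nonpositive. $\blacksquare$

## VII. Example

By Theorem 3.2, strengthening a ferromagnet cannot raise either the entropy of a cutset or the error of optimal interpolation from it. One might expect the same for unrestricted lossy coding. Let $d_H$ be Hamming distance, and let

$$R(\Delta;\theta)=\min\{I(X;\hat X):\mathbb E\,d_H(X,\hat X)\le\Delta\}$$

be the rate-distortion function of the field.

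*Proposition 7.1:* On the complete bipartite graph with parts $\{1,2,3\}$ and $\{4,5\}$, there are parameters $0\preceq\eta\preceq\theta$, differing on one edge, and a distortion $\Delta$ such that $R(\Delta;\theta)>R(\Delta;\eta)$.

*Proof:* For $0<\varepsilon<1$, define $\beta$ by $e^{-\beta}=(1-\sqrt\varepsilon)/(1+\sqrt\varepsilon)$. The standard variational formula [25] is

$$\min_\Delta\{R(\Delta)+\beta\Delta\}=\min_q\ -\mathbb E\log\sum_zq(z)e^{-\beta d_H(X,z)},$$

where $q$ ranges over distributions on $\mathcal X$. The right side equals

$$5\log(1+\sqrt\varepsilon)-\max_q\mathbb E\log\sum_zq(z)\prod_{i}\big(1+\sqrt\varepsilon X_iz_i\big).\tag{10}$$

By concavity and symmetry, we may restrict to $q$ with $q(z)=q(-z)$.

Let $Q\in\mathbb R^{10}$ be the vector of pair correlations $\mathbb E_q[z_iz_j]$, $i<j$. The sum over $z$ in (10) is $1+\varepsilon\sum_{i<j}Q_{ij}X_iX_j$, plus $\varepsilon^2$ times a bounded combination of products of four distinct spins. For couplings $\varepsilon J$, with $J$ extended by zero to nonedges,

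$$32\,p(x)=1+\varepsilon\sum_{i<j}J_{ij}x_ix_j+O(\varepsilon^2).$$

Expanding the logarithm, uniformly in $q$, shows that the maximum in (10) is $\varepsilon^2\Psi(J)+O(\varepsilon^3)$, where

$$\Psi(J)=\max_Q\Big\{J\cdot Q-\tfrac12\|Q\|^2\Big\}=\tfrac12\|J\|^2-\tfrac12\min_Q\|J-Q\|^2 .$$

For $w\ge0$, let $J_w$ equal $w$ on the edge $\{3,5\}$ and $4/5$ on the other five edges. Let $N$ equal $1$ on the six edges and $-1$ on the four nonedges. Since $(z_1+z_2+z_3-z_4-z_5)^2\ge1$, every feasible $Q$ satisfies $N\cdot Q\le2$. Also $N\cdot J_w=4+w$ and $\|N\|^2=10$. Hence $\|J_w-Q\|^2\ge(2+w)^2/10$, and

$$\Psi(J_w)\le\frac75-\frac w5+\frac{9w^2}{20}.\tag{11}$$

Equality holds at $w=0$. To see this, put mass $2/5$ on $(+,+,+,+,+)$ and mass $1/5$ on each of

$$(+,+,-,+,+),\qquad(-,+,+,+,-),\qquad(+,-,+,+,-),$$

and symmetrize. The resulting correlations are $Q=J_0-N/5$, which gives $\Psi(J_0)=7/5$. By (11), $\Psi(J_{1/5})\le7/5-11/500$.

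Thus, for small $\varepsilon$, the quantity (10) is strictly larger for $\theta=\varepsilon J_{1/5}$ than for $\eta=\varepsilon J_0$. Any $\Delta$ minimizing $R(\Delta;\eta)+\beta\Delta$ has the required property. $\blacksquare$

## VIII. Discussion

We have shown that a ferromagnet without self-potentials is the most favorable field for every supermodular team, among all such Ising fields whose couplings it dominates in absolute value. The entropy bounds and the sampling bounds are both instances of this fact. The proof places no condition on the optimal rule for the weaker field, which is what allows frustration. The example shows that the comparison does not extend to all coding problems.

Two dynamic questions are not answered here. Inequality (1) compares Laplace transforms, and we have not shown that autocovariances are ordered at each fixed time. The relaxation time is also given by a variational problem with a supermodular payoff, but under the additional constraint $\mathbb E[f]=0$. Sorting preserves this constraint on average, whereas Theorem 4.1 need not preserve it. This is the obstacle to deducing Peres's conjecture by the present method.
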